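# CONSISTENT ORDER AND RANK SELECTION FOR FRACTIONALLY COINTEGRATED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that the Bayesian information criterion (BIC) consistently selects the orders and the cointegration structure of a multivariate fractional time series, without any identifiability condition. The result covers finite lists of vector ARFIMA models with a matrix memory parameter, of fractionally cointegrated VAR models, and of more general ratios of fractional polynomials. Memory parameters range over arbitrary bounded sets, moving average parts are uniformly invertible, and initial values are zero. The errors are nondegenerate martingale differences with bounded fourth moments.

For independent errors, the likelihood ratio of an overfitted candidate is $O_p(1)$ in vector ARFIMA models, $O_p(\log\log\log n)$ whenever the exponents are real, and $O_p(\log\log n)$ in general. Both unbounded rates are attained for i.i.d. errors. In particular, a cointegrated VAR fitted to pure fractional noise has likelihood ratio $(2+o_p(1))\log\log\log n$ if the cointegration gap can approach $1/2$ from below. This gives the exact minimal penalty for rank selection in that model.

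## 1. Introduction

Fitting a fractional model requires discrete choices: the autoregressive order, the moving average order and, for several series, the number of cointegrating relations. For a single series, BIC is known to make these choices correctly. Hannan (1980) treated ARMA models, and Beran, Bhansali and Ocker (1998) treated fractional autoregressions. Huang, Chan, Chen and Ing (2022) settled the ARFIMA case for every real memory parameter, although overfitted candidates are not identified. They showed that any penalty $p(n)$ with $p(n)\to\infty$ and $p(n)/n\to0$ is consistent. Cai (2026) allows growing orders for a stationary scalar series, using a two-stage criterion.

For several series, consistent criteria are available when the integration orders are integers; see Hannan and Deistler (1988), Chao and Phillips (1999) and Cavaliere et al. (2018). The fractional theory is less complete. Hualde and Robinson (2011) and Nielsen (2015) estimate identified systems. Robinson and Yajima (2002) and Chen and Hurvich (2006) determine the cointegration structure semiparametrically, leaving the short-run dynamics unspecified. Johansen and Nielsen (2012, 2019) develop likelihood inference for the fractionally cointegrated VAR (FCVAR) model, and Łasak and Velasco (2015) give sequential rank tests. However, Carlini and Santucci de Magistris (2019) showed that overstating the lag length of that model destroys identification of the memory parameters themselves. We know of no earlier consistency theorem for the likelihood-based choice of rank and orders in such systems.

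Suppose that $y_t\in\mathbb R^m$ is generated by
$$\phi_0(B)y_t=\varepsilon_t\quad(t\ge1),\qquad y_t=\varepsilon_t=0\quad(t\le0),\tag{1.1}$$
where $B$ is the backshift operator and $\phi_0$ is a matrix power series with $\phi_0(0)=I$. A *candidate* is a set $\mathcal M$ of such filters. It is *correct* if $\phi_0\in\mathcal M$. The leading examples are the vector ARFIMA model
$$A_1(B)(1-B)^DA_3(B)y_t=A_2(B)\varepsilon_t,\tag{1.2}$$
where $(1-z)^D=\exp\{D\log(1-z)\}$ for a real matrix $D$, and the FCVAR model of Johansen (2008),
$$\Delta^dy_t=\Pi\Delta^{d-b}L_by_t+\sum_{i=1}^k\Gamma_i\Delta^dL_b^iy_t+\varepsilon_t,\qquad\operatorname{rank}\Pi\le r,\tag{1.3}$$
where $\Delta=1-B$ and $L_b=1-\Delta^b$.

Let $\hat\Sigma_n(\phi)=n^{-1}\sum_{t=1}^n\{\phi(B)y_t\}\{\phi(B)y_t\}^\top$. Given candidates $\mathcal M_1,\dots,\mathcal M_J$ with weights $\omega_1,\dots,\omega_J$, usually their numbers of parameters, let $\hat\jmath_n$ minimize
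$$\inf_{\phi\in\mathcal M_j}n\log\det\hat\Sigma_n(\phi)+\omega_jp(n).\tag{1.4}$$
BIC corresponds to $p(n)=\log n$. We assume that some candidate is correct, and call the criterion *consistent* if
$$P(\mathcal M_{\hat\jmath_n}\text{ is correct and has the least weight among the correct candidates})\to1 .$$
Consistency is governed by the Gaussian likelihood ratio
$$L_n(\mathcal M)=\sup_{\phi\in\mathcal M}\ell_n(\phi),\qquad\ell_n(\phi)=n\log\det\hat\Sigma_n(\phi_0)-n\log\det\hat\Sigma_n(\phi).$$

We bound $L_n$ for candidates whose filters are ratios of linear combinations of powers of $1-z$ (and of $\log(1-z)$). The exponents must be bounded, the denominators uniformly invertible, and the fourth moments of the errors bounded. For a correct candidate, the results are as follows.

| Candidate | Independent errors | Heteroscedastic errors |
|---|---|---|
| Vector ARFIMA (1.2) | $O_p(1)$ | $O_p(1)$ |
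| FCVAR (1.3) | $\le(2+o_p(1))\log\log\log n$, attained | $O_p((\log\log\log n)^2)$ |
| Real exponents | $O_p(\log\log\log n)$, attained | $O_p((\log\log\log n)^2)$ |
| Complex exponents | $O_p(\log\log n)$, attained | $O_p((\log\log n)^2)$ |

Thus BIC is consistent throughout. The first row contains the two theorems of Huang et al. (2022). The second shows that their conclusion for every diverging penalty fails in the FCVAR model.

The main obstacle is that loss of identifiability now occurs together with nonstationarity. In the scalar case, a parameter near the truth gives asymptotically stationary residuals, and a linear change of parameters isolates the unidentified directions. Neither fact survives in a system. If two memory parameters differ by $b\ge1/2$, an arbitrarily small error in a cointegrating vector puts the nonstationary term $\Delta^{-b}\varepsilon_t$ into the residuals. When $b$ is unidentified, the likelihood is maximized over stationary, critical and nonstationary regressors at once.

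We therefore work with filters rather than parameters. Our key result is that the sample norm of a filtered error sequence is uniformly equivalent, in probability, to the $L^2$ norm of the filter on the real segment $[0,1-1/n]$. This holds in all three regimes, and the likelihood ratio is then controlled by the metric entropy of a unit ball.

The use of normalized scores under non-identifiability follows Dacunha-Castelle and Gassiat (1999) and Gassiat and van Handel (2013). Mendes (2026) treats martingale errors in this spirit, for regression functions with bounded local linear representations. Slowly diverging likelihood ratios go back to Hartigan (1985).

Sections 2 and 3 state the results for independent and heteroscedastic errors, and Section 4 concludes. Section 5 proves the theorems, using four lemmas established in Appendix A.

## 2. The Case of Independent Errors

Write $|\cdot|$ for the Euclidean (Frobenius) norm. A *fractional polynomial* with *exponent list* $(\lambda_1,\dots,\lambda_M)\in\mathbb C^M$ is a scalar or matrix function on $\mathbb C\setminus[1,\infty)$ of the form
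$$g(z)=G(\log(1-z)),\qquad\prod_{i=1}^M(\partial-\lambda_i)G=0,$$
where $\partial$ denotes differentiation. Equivalently, $g$ is a linear combination of terms $(1-z)^\mu\log^k(1-z)$ in which $\mu$ occurs more than $k$ times in the list. Concatenating two lists gives a list for a sum, and adding their entries pairwise gives a list for a product.

For $K\ge2$, put $\Omega_K=\{|z|<1+1/K\}\setminus[1,\infty)$. Let $\mathcal R(M,K)$ be the set of $m\times m$ functions $g/a$ with real Taylor coefficients such that $g$ and the scalar $a$ are fractional polynomials with a common list of length $M$, and
$$\max_i|\lambda_i|\le K,\qquad K^{-1}\le|a(z)|\le K\quad\text{on }\Omega_K.\tag{2.1}$$
The coefficients of $g$ are unrestricted.

From now on, a *candidate* is a nonempty subset of some $\mathcal R(M,K)$ whose members satisfy $\phi(0)=I$, and which is closed under convergence of Taylor coefficients. It is *real* if the lists can be taken real. We assume that, for some $M$, $K$ and real $\mu_0$,
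$$\phi_0\in\mathcal R(M,K),\qquad K^{-1}\le|(1-z)^{-\mu_0}\det\phi_0(z)|\le K\quad\text{on }\Omega_K.\tag{2.2}$$
This excludes explosive and seasonal roots but permits any degree of cointegration. In this section we also assume that
$$\text{the }\varepsilon_t\text{ are independent},\quad E\varepsilon_t=0,\quad E\varepsilon_t\varepsilon_t^\top=\Sigma>0,\quad\sup_tE|\varepsilon_t|^4<\infty.\tag{2.3}$$

**Example 2.1 (vector ARFIMA).** In (1.2), let the $A_i$ be real matrix polynomials of bounded degree with $A_i(0)=I$. Let $(A_1,A_2,A_3,D)$ range over a closed set on which $A_2$, $A_3$ and $D$ are bounded and $\det A_2(z)\ne0$ for $|z|\le1$. Then (2.1) holds with
$$g=\operatorname{adj}(A_2)A_1(1-z)^DA_3,\qquad a=\det A_2 .$$
By the Cayley–Hamilton theorem, the list consists of integers and of eigenvalues of $D$ plus integers. The resulting set of filters is closed, because $A_1=A_2\phi A_3^{-1}(1-z)^{-D}$.

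When $A_3=I$ and $D$ is real diagonalizable, its left eigenvectors describe cointegration at several levels, as in Hualde and Robinson (2010). Candidates may differ in the degrees, in zero restrictions, and in the prescribed coincidences among eigenvalues of $D$.

**Example 2.2 (FCVAR).** Let $\mathcal M_{r,k}$ consist of the filters (1.3), with $\Pi$ and the $\Gamma_i$ otherwise unrestricted and $(d,b)$ in a compact set $\mathcal D\subset\mathbb R\times(0,\infty)$. These are the filters
$$\phi(z)=\sum_{i=-1}^k\Psi_i(1-z)^{d+ib},\qquad\sum_i\Psi_i=I,\qquad\operatorname{rank}\Psi_{-1}\le r.\tag{2.4}$$
Given $(d,b)$, the first $k+2$ Taylor coefficients determine the $\Psi_i$ continuously, through a Vandermonde system. Hence $\mathcal M_{r,k}$ is closed, and it is a real candidate.

In both examples, (2.2) holds whenever $\det\phi_0(z)\ne0$ for $|z|\le1$, $z\ne1$.

**Theorem 2.1.** *Assume (1.1), (2.2) and (2.3), and let $\mathcal M$ be a candidate.*

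(i) *If $\mathcal M$ is not correct, then $L_n(\mathcal M)/p(n)\to-\infty$ in probability for every positive sequence $p(n)=o(n)$.*

(ii) *If $\mathcal M$ is correct, then $L_n(\mathcal M)=O_p(\log\log n)$. If it is also real, then $L_n(\mathcal M)=O_p(\log\log\log n)$.*

(iii) *The criterion (1.4) is consistent if $p(n)=o(n)$ and $p(n)/\log\log n\to\infty$. For real candidates, the latter condition can be replaced by $p(n)/\log\log\log n\to\infty$.*

The iterated logarithms come from exponents that the data cannot locate. In model (1.2), the matrix $D$ need not be identified. For instance, if $D_0=\left(\begin{smallmatrix}1&0\\0&0\end{smallmatrix}\right)$ and $D=\left(\begin{smallmatrix}1&c\\0&0\end{smallmatrix}\right)$, then
$$(1-z)^D=\{I-z(D-D_0)\}(1-z)^{D_0}.$$
However, the monodromy matrix $e^{2\pi iD}$ is always identified, and this is enough to remove the logarithms.

**Theorem 2.2.** *Assume (1.1), (2.2) and (2.3). Every correct candidate of Example 2.1 satisfies $L_n(\mathcal M)=O_p(1)$. Among such models, (1.4) is consistent whenever $p(n)\to\infty$ and $p(n)=o(n)$.*

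The FCVAR model behaves differently. Call $\phi_0$ *pure fractional noise* if $\phi_0(z)=(1-z)^{d_0}I$ for some $d_0$. In that case, consider the additional condition
$$\text{the }\varepsilon_t\text{ are i.i.d., and }\{d_0\}\times(\tfrac12-\eta,\tfrac12)\subset\mathcal D\text{ for some }\eta>0.\tag{2.5}$$
For $m\ge2$, we select among the $\mathcal M_{r,k}$ with $0\le r<m$ and $0\le k\le k_{\max}$. Full rank is omitted because it amounts to rank zero with one more lag and a shifted $d$. The weights are the coefficient counts $\omega_{r,k}=km^2+r(2m-r)$. They are distinct, so the correct pair of least weight is unique.

**Theorem 2.3.** *Assume (1.1), (2.2) and (2.3), and let $\mathcal M_{r,k}$ be correct.*

(i) *If $\phi_0$ is not pure fractional noise, then $L_n(\mathcal M_{r,k})=O_p(1)$.*

(ii) *If $\phi_0$ is pure fractional noise, then*
$$L_n(\mathcal M_{r,k})\le(2+o_p(1))\log\log\log n,$$
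*with equality when $r\ge1$ and (2.5) holds.*

(iii) *The selection just described is consistent if $p(n)=o(n)$ and*
$$\liminf_{n\to\infty}\frac{p(n)}{\log\log\log n}>\frac2{2m-1}.$$
*If the upper limit of this ratio is less than $2/(2m-1)$, and $\phi_0$ is pure fractional noise satisfying (2.5), then the probability of selecting the true pair $(0,0)$ tends to zero.*

**Remark 2.1.** Łasak (2010) derived limit laws for likelihood ratio tests of no fractional cointegration with $b$ confined above $1/2$. By part (ii), the statistic has no null limit law under (2.5). The reason is that the regressors $\Delta^{-1/2+\delta}\varepsilon_t$ are nearly orthogonal for geometrically spaced $\delta$, and about $\log\log n$ such values lie between $1/\log n$ and $1$. The same geometry underlies the law of the iterated logarithm for random Dirichlet series of Aymone, Frómeta and Misturini (2020).

The general rate in Theorem 2.1 is also attained, whatever the true filter. For $-1/2\le\operatorname{Re}\lambda\le-1/4$ and $0\le\operatorname{Im}\lambda\le1$, put
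$$f_\lambda(z)=\tfrac12\Gamma(-\lambda)\{(1-z)^\lambda-1\}+\tfrac12\Gamma(-\bar\lambda)\{(1-z)^{\bar\lambda}-1\}.$$

**Theorem 2.4.** *Assume (1.1), (2.2) and (2.3), with i.i.d. errors. Let $\mathcal M$ consist of the filters $(I+\Pi f_\lambda)\phi_0$, with $\Pi$ real, $|\Pi|\le1$ and $\lambda$ as above. Then $L_n(\mathcal M)\ge(2-o_p(1))\log\log n$.*

## 3. The Case of Heteroscedastic Errors

We now replace (2.3) by the assumption that $\{\varepsilon_t,\mathcal F_t\}$ is a martingale difference sequence with
$$\sup_tE|\varepsilon_t|^4<\infty,\qquad\lambda_{\min}^{-1}\Big(n^{-1}\sum_{t=1}^n\varepsilon_t\varepsilon_t^\top\Big)=O_p(1).\tag{3.1}$$
Neither stationarity nor mixing is required. Condition (3.1) holds for every stationary ergodic martingale difference sequence with finite fourth moment and nonsingular covariance matrix, including those with long memory in volatility. It also allows shifts in the unconditional variance, and it is implied by (2.3).

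**Theorem 3.1.** *Assume (1.1), (2.2) and (3.1). Then Theorem 2.1 holds with $\log\log n$ and $\log\log\log n$ replaced by their squares. Theorems 2.2 and 2.3(i) hold unchanged.*

In particular, BIC is consistent for every finite list of candidates that contains a correct one. For real candidates, so is the penalty $c\log\log n$ of Hannan and Quinn (1979), with any $c>0$.

**Remark 3.1.** Take $m=1$, $A_3=1$ and weights $p+q$, where $p$ and $q$ are the degrees of $A_1$ and $A_2$. In the setting of Huang et al. (2022), the correct candidates are those with $p\ge p_0$ and $q\ge q_0$. Their moving average representation of $\varepsilon_t^2$ and their moment condition imply (3.1). Hence their Theorems 2.1 and 3.1 follow from ours, and the true parameter need not be an interior point.

## 4. Concluding Remarks

Rank and orders of a fractional system can be chosen together by a single criterion, whether or not the parameters are identified and on whichever side of $1/2$ the memory gaps lie. A triple logarithm is negligible next to $\log n$, so Theorem 2.3 supports the use of BIC, although it rules out fixed critical values for the corresponding test.

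We have not treated deterministic terms, nonzero initial values or growing lists of candidates. We also do not know whether the squares in Theorem 3.1 are necessary.

## 5. Proofs

Throughout, $T=\log n$ and $n$ is large. The positive constants $c$ and $C$ depend neither on $n$ nor on the filter being considered.

### 5.1. A uniform bound for the likelihood

For $h(z)=\sum_jh_jz^j$, define
$$\|h\|_n^2=\int_0^{1-1/n}|h(z)|^2dz,\qquad u_t(h)=\sum_{j=0}^{t-1}h_j\varepsilon_{t-j},$$
$$S(h)=\sum_{t=1}^n\varepsilon_tu_t(h)^\top,\qquad V(h)=\sum_{t=1}^nu_t(h)u_t(h)^\top.$$
With a filter $\phi=g/a$ we associate $h=\phi\phi_0^{-1}-I$. Then $h(0)=0$ and $\phi(B)y_t=\varepsilon_t+u_t(h)$, so that
$$n\hat\Sigma_n(\phi)=n\hat\Sigma_n(\phi_0)+S(h)+S(h)^\top+V(h).\tag{5.1}$$

Write $\phi_0=g_0/a_0$. By (2.2), the fractional polynomial $w_0=(1-z)^{-\mu_0}\det g_0$ is bounded above and below in modulus on some $\Omega_K$. Moreover,
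$$h=\frac{(a_0g-ag_0)\operatorname{adj}(g_0)(1-z)^{-\mu_0}}{aw_0}.\tag{5.2}$$
Hence, as $\phi$ ranges over a candidate, $h$ stays in a fixed $\mathcal R(M,K)$. Each entry of its list is either a fixed number or an entry of the list of $\phi$ plus a fixed number. For a correct candidate we take $g_0$ and $a_0$ from that candidate. Thus $h$ has a real list when the candidate is real.

Fix $M$ and $K$, and let $\Lambda_n$ be deterministic sets of lists. The corresponding *class* $\mathcal H_n$ consists of all $h\in\mathcal R(M,K)$ with $h(0)=0$ and list in $\Lambda_n$. Its unit ball is $\mathcal B_n=\{h\in\mathcal H_n:\|h\|_n\le1\}$. We distinguish three kinds of class:

* a *general* class, for which we set $H_n=\log T$;
* a *real* class, in which all lists are real, and for which $H_n=\log\log T$;
* a *localized* class, in which all entries are within $C/T$ of a fixed finite subset of $\mathbb C$, and for which $H_n=1$.

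A class is closed under left multiplication by real matrices. Since $g/a-\tilde g/\tilde a=(\tilde ag-a\tilde g)/(a\tilde a)$, all differences of its members lie in a larger class $\mathcal H_n'$ of the same kind.

The following four lemmas are proved in Appendix A. Part (a) of the first is a soft version of the inequalities of Turán (1984).

**Lemma 5.1.** (a) *Fix $M,K,R$ and $L$. Let $\prod_{i\le M}(\partial-\lambda_i)G=0$ with $|\lambda_i|\le K$. Let $\pi$ be a probability measure on a closed disc $\mathbb D$ of radius $R$ that gives mass at most $Ls$ to every open disc of radius $s$. Then*
$$\sup_{\mathbb D}(|G|^2+|G'|^2)\le C\int|G|^2d\pi .$$

(b) *For $h\in\mathcal R(M,K)$ and $n\ge2$,*
$$\|h\|_{2n}\le C\|h\|_n,\qquad\sum_{l\ge0:\,2^l\le n}2^l\max_{2^l\le j<2^{l+1}}|h_j|^2\le C\|h\|_n^2.$$

**Lemma 5.2.** *Under (3.1), there are random variables $C_n=O_p(1)$ such that, with probability tending to one,*
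$$C_n^{-1}n\|h\|_n^2\le\operatorname{tr}V(h)\le C_nn\|h\|_n^2\quad\text{for all }h\in\mathcal R(M,K).$$

**Lemma 5.3.** *For $0<\eta\le1$, the ball $\mathcal B_n$ can be partitioned into at most $\exp\{C(H_n+\log(1/\eta))\}$ sets of diameter at most $\eta$. If the lists are real and lie within $C/T$ of a fixed finite union of line segments in $\mathbb R^M$, then $C_\eta\log T$ sets suffice.*

**Lemma 5.4.** *Under (3.1), $\sup_{\mathcal B_n}|S(h)|=O_p(n^{1/2}H_n)$. Under (2.3), $\sup_{\mathcal B_n}|S(h)|=O_p((nH_n)^{1/2})$ and, for all $i$ and $j$,*
$$\sup_{\mathcal B_n}\Big|\sum_{t=1}^n(\varepsilon_{ti}\varepsilon_{tj}-\Sigma_{ij})u_t(h)u_t(h)^\top\Big|=o_p(n).\tag{5.3}$$

Put $\kappa_n=H_n$ under (2.3) and $\kappa_n=H_n^2$ under (3.1).

**Proposition 5.5.** *For every class there are positive $C_n=O_p(1)$ such that, with probability tending to one,*
$$\ell_n(\phi)\le C_n\kappa_n-n\log(1+\|h\|_n^2/C_n)\quad\text{whenever }h=\phi\phi_0^{-1}-I\in\mathcal H_n.\tag{5.4}$$

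*Proof.* Let $Z_n$ be the supremum of $|S(h)|/\{\operatorname{tr}V(h)\}^{1/2}$ over nonzero $h\in\mathcal H_n$. Lemmas 5.2 and 5.4 give $Z_n^2=O_p(\kappa_n)$. For a unit vector $v$, apply the definition of $Z_n$ to $vv^\top h$ to obtain
$$2|v^\top S(h)v|\le2Z_n\{v^\top V(h)v\}^{1/2}\le2Z_n^2+\tfrac12v^\top V(h)v .$$
By (5.1), $n\hat\Sigma_n(\phi)\succeq A+V(h)/2$, where $A=n\hat\Sigma_n(\phi_0)-2Z_n^2I$.

By (3.1), the eigenvalues of $\hat\Sigma_n(\phi_0)$ and their inverses are $O_p(1)$. Hence $A$ is positive definite with probability tending to one, and
$$n\log\det(A/n)\ge n\log\det\hat\Sigma_n(\phi_0)-O_p(\kappa_n).$$
Finally,
$$\det\{A+V(h)/2\}\ge\det A\,\Big\{1+\frac{\operatorname{tr}V(h)}{2\lambda_{\max}(A)}\Big\}.$$
Lemma 5.2 now gives (5.4). ∎

In particular, $\|h\|_n^2=O_p(\kappa_n/n)$ uniformly over the filters with $\ell_n(\phi)\ge0$. This takes the place of the rate of convergence to the set of true parameters in Huang et al. (2022).

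### 5.2. Proofs of Theorems 2.1, 2.2, 2.3(i) and 3.1

We treat the two error assumptions together.

*Theorem 2.1.* Part (ii) follows from (5.2) and (5.4).

For part (i), suppose that $\int_0^{1/2}|h|^2\to0$ along a sequence of filters in $\mathcal M$. By Lemma 5.1(b), every coefficient $h_j$ tends to zero. Then $\phi=(I+h)\phi_0\to\phi_0$ coefficientwise, and $\mathcal M$ is correct because it is closed. For an incorrect candidate we therefore have $\|h\|_n^2\ge c$. Now (5.4) gives $L_n(\mathcal M)\le O_p(T^2)-n\log(1+c/C_n)$, which proves (i).

For part (iii), let $j_0$ be a correct candidate of least weight. Since $L_n(\mathcal M_{j_0})\ge0$, the criterion at $j$ exceeds the criterion at $j_0$ by at least
$$(\omega_j-\omega_{j_0})p(n)-L_n(\mathcal M_j).\tag{5.5}$$
With probability tending to one, this is positive for each incorrect candidate and for each correct candidate of larger weight.

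*Reduction for the remaining bounds.* By (5.4) for a general class, with probability tending to one, $\ell_n(\phi)<0$ for all $\phi\in\mathcal M$ with $\|h\|_n>n^{-1/4}$. We may therefore restrict attention to the deterministic set of filters with $\|h\|_n\le n^{-1/4}$.

Write $a_0g-ag_0=G(\log(1-z))$. This function equals $aa_0h\phi_0$, so its $L^2[0,1/2]$ norm is at most $Cn^{-1/4}$. Lemma 5.1(a) yields
$$\sup_{|x|\le2\pi}|G(x)|\le Cn^{-1/4}.\tag{5.6}$$

*Theorem 2.2.* Here $z=1-e^x$ vanishes at $x=2\pi i$, and all the $A_i$ equal $I$ at $z=0$. Consequently,
$$G(2\pi i)=e^{2\pi iD}-e^{2\pi iD_0}.$$
By (5.6), the characteristic polynomials of these two bounded matrices have coefficients within $Cn^{-1/4}$ of each other. Each eigenvalue of $e^{2\pi iD}$ is thus within $Cn^{-1/(4m)}$ of an eigenvalue of $e^{2\pi iD_0}$. It follows that each eigenvalue of $D$ is within $Cn^{-1/(4m)}$ of $\operatorname{spec}(D_0)+\mathbb Z$. Since $D$ is bounded, $h$ lies in a localized class. Now (5.4) gives $L_n(\mathcal M)=O_p(1)$, and (5.5) gives consistency.

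*Theorem 2.3(i).* Here $a=a_0=1$. Write $\phi_0=\sum_\mu\Psi_\mu^0(1-z)^\mu$, with distinct exponents $\mu$ and nonzero coefficients. Fix one such $\mu$ and apply
$$\prod_{i=-1}^k(\partial-d-ib)\prod_{\mu'\ne\mu}(\partial-\mu')$$
to $G$ at $x=0$. This operator annihilates every term of $G$ except $-\Psi_\mu^0e^{\mu x}$. By (5.6) and Cauchy's estimates, $\prod_i|\mu-d-ib|\le Cn^{-1/4}$. Hence
$$|d+ib-\mu|\le1/T\quad\text{for some }i\in\{-1,\dots,k\}.\tag{5.7}$$

If $\phi_0$ is not pure fractional noise, it has two distinct exponents. For large $n$ they require different indices $i$ in (5.7). So $(d,b)$ lies within $C/T$ of a fixed finite set, and $h$ lies in a localized class. The conclusion follows from (5.4).

These arguments prove Theorem 3.1 as well. ∎

### 5.3. Proof of the upper bound in Theorem 2.3(ii)

We use the following inequality of Delyon (2009). For square integrable martingale differences $\xi_t$ and $y,w>0$,
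$$P\Big(\max_{k\le n}\Big|\sum_{t\le k}\xi_t\Big|\ge y,\ \ \sum_{t\le n}\frac{\xi_t^2+2E(\xi_t^2\mid\mathcal F_{t-1})}3\le w\Big)\le2e^{-y^2/(2w)}.\tag{5.8}$$
To verify it, note that $e^{x-x^2/6}\le1+x+x^2/3$. Therefore $\exp\sum_{t\le k}\{\theta\xi_t-\theta^2\xi_t^2/6-\theta^2E(\xi_t^2\mid\mathcal F_{t-1})/3\}$ is a supermartingale. Apply the maximal inequality with $\theta=\pm y/w$.

Assume (2.3), and put $s(h)=\operatorname{tr}\{\Sigma^{-1}S(h)\}$ and $q(h)=\operatorname{tr}\{\Sigma^{-1}V(h)\}$. In any class, Lemmas 5.2 and 5.4 show that $S(h)$ and $V(h)$ are $O_p(T)$ uniformly over $\|h\|_n^2\le T/n$. Also $\hat\Sigma_n(\phi_0)=\Sigma+O_p(n^{-1/2})$. Expanding the log determinant in (5.1) gives
$$\ell_n(\phi)=-2s(h)-q(h)+o_p(1)\quad\text{uniformly over }\|h\|_n^2\le T/n.\tag{5.9}$$

Let $\phi_0$ be pure fractional noise. By (5.7), we may assume that $(d,b)$ is within $C/T$ of one of the lines $d+ib=d_0$. The list of $h$ is a real affine function of $(d,b)$. Thus $h$ lies in a real class to which the second part of Lemma 5.3 applies, and $H_n=\log\log T$.

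By (5.4), we may also assume that $\|h\|_n^2\le T/n$. Since $-2s-q\le s^2/q$ after maximizing over multiples of $h$, it suffices to prove that
$$\sup_{h\in\mathcal H_n,\ \|h\|_n=1}s(h)^2/q(h)\le(2+o_p(1))H_n.\tag{5.10}$$

Fix $\epsilon>0$. By Lemmas 5.2 and 5.4 there is a constant $A>1$ such that, with probability at least $1-\epsilon$,
$$A^{-1}n\|h\|_n^2\le q(h)\le An\|h\|_n^2,\qquad|s(h)|\le A(nH_n)^{1/2}\|h\|_n\qquad(h\in\mathcal H_n').$$
Next fix $\eta\in(0,1)$. The martingale $s(h)$ has increments $\varepsilon_t^\top\Sigma^{-1}u_t(h)$ and predictable variation $q(h)$. By (5.3), after removing an event of vanishing probability, the variation appearing in (5.8) is at most $(1+\eta)q(h)$ for all $h\in\mathcal H_n$. We work on the remaining event.

Choose an $\eta$-net of the unit sphere of $\mathcal H_n$ with at most $C_\eta\log T$ points. Cover $[n/A,An]$ by a bounded number of intervals $[w/(1+\eta),w]$. For a net point $h^\circ$ and one such interval, (5.8) shows that the event
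$$q(h^\circ)\in[w/(1+\eta),w],\qquad s(h^\circ)^2>2(1+\eta)^3H_nq(h^\circ)$$
has probability at most $2(\log T)^{-1-\eta}$. The union of these events has vanishing probability.

Outside that union, let $\|h\|_n=1$ and $\|h-h^\circ\|_n\le\eta$. Then $q(h^\circ)^{1/2}\le(1+A\eta)q(h)^{1/2}$, and hence
$$|s(h)|\le\big[\{2(1+\eta)^3\}^{1/2}(1+A\eta)+A^{3/2}\eta\big]\{H_nq(h)\}^{1/2}.$$
Since $A$ does not depend on $\eta$, this proves (5.10). ∎

### 5.4. Proofs of the lower bounds and of Theorem 2.3(iii)

Choose $\beta\in\mathbb R^m$ with $\beta^\top\Sigma\beta=1$, and put $\alpha=\Sigma\beta$ and $e_t=\beta^\top\varepsilon_t$.

**Lemma 5.6.** *Assume (2.3), with i.i.d. errors. Consider the supremum of $\ell_n((I+\vartheta\alpha\beta^\top f_\lambda)\phi_0)$ over $|\vartheta|\le n^{-1/4}$ and $\lambda=-1/2+\delta+i\tau$ with $0<\delta\le T^{-1/4}$. It is at least $(2-o_p(1))\log\log T$ if $\tau=0$, and at least $(2-o_p(1))\log T$ if $\tau$ ranges over $[0,1]$.*

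*Proof.* *Step 1: nearly orthogonal filters.* The $j$th coefficient of $f_\lambda$ is
$$\operatorname{Re}\frac{\Gamma(j-\lambda)}{\Gamma(j+1)}=j^{-1/2-\delta}\{\cos(\tau\log j)+O(1/j)\}.$$
Since $\zeta(1+s)-1/s$ is entire, the $\ell^2$ inner product of the coefficient sequences of $f_\lambda$ and $f_{\tilde\lambda}$ equals
$$\tfrac12\operatorname{Re}\Big\{\frac1{\delta+\tilde\delta+i(\tau-\tilde\tau)}+\frac1{\delta+\tilde\delta+i(\tau+\tilde\tau)}\Big\}+O(1).\tag{5.11}$$

We choose $N$ exponents, indexed by $1\le k\le N$. In the real case, take
$$\delta_k=T^{-1/4}(\log T)^{-k},\qquad\tau_k=0,\qquad N=\Big\lfloor\frac{\log T}{4\log\log T}\Big\rfloor.$$
In the complex case, take
$$\delta_k=(\log T)^2/T,\qquad\tau_k=k\delta_k\log T,\qquad N=\lfloor T/(\log T)^3\rfloor.$$
It suffices to prove the lower bound $(2-o_p(1))\log N$.

Let $c_k=(c_{kj})_{j\ge1}$ be the $k$th coefficient sequence, normalized in $\ell^2$. By (5.11), for $k\ne k'$, the inner product of $c_k$ and $c_{k'}$ is bounded in modulus by $C(\log T)^{-|k-k'|/2}$ in the real case. In the complex case it is bounded by $C\{(k-k')\log T\}^{-2}+C\delta_k$. Summing along rows shows that the Gram matrix is $I+o(1)$ in operator norm.

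Let $j_n=\lfloor n^{1/4}\rfloor$. In both cases $N\le T$ and $\delta_k\ge(\log T)^2/T$, so
$$\sum_{j>j_n}c_{kj}^2\le Cj_n^{-2\delta_k}=O(T^{-4}).\tag{5.12}$$
The Gram matrix $\Upsilon$ of the sequences truncated at $j_n$ is therefore also $I+o(1)$.

*Step 2: the scores.* Put
$$x_{tk}=\sum_{j\ge1}c_{kj}e_{t-j},\qquad X_k=n^{-1/2}\sum_{t\le n}e_tx_{tk},$$
and let $x_{tk}^\circ$ denote $x_{tk}$ truncated at $j=j_n$. The sequence $(x^\circ_{tk})_t$ is $j_n$-dependent, with second moments at most one and bounded fourth moments. Hence $n^{-1}\sum_t(x^\circ_{tk})^2$ has variance $O(j_n/n)$. Chebyshev's inequality, (5.12) and a union bound give
$$\max_kn^{-1}\sum_{t\le n}x_{tk}^2\le1+o_p(1).\tag{5.13}$$

Take $b_n=\lfloor n^{1/2}\rfloor$ consecutive blocks of length $b_n$, and discard the first $j_n$ indices of each. In each block, form the vector with coordinates $(b_n-j_n)^{-1/2}\sum_te_tx_{tk}^\circ$, summing over the retained indices. These vectors $Y_1,\dots,Y_{b_n}$ are i.i.d., with mean zero and covariance $\Upsilon$. Burkholder's inequality bounds the fourth moments of their coordinates, so $E|Y_1|^3\le CN^{3/2}$.

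The truncation and the discarded indices contribute variance $O(T^{-4}+n^{-1/4})$ to each $X_k$. Therefore
$$(X_k)_{k\le N}=(1+o(1))\,b_n^{-1/2}\sum_iY_i+o_p(1).$$

Bentkus (2003) proved the following bound for $b$ i.i.d. centered vectors $Y_i\in\mathbb R^N$ with identity covariance. On every convex set, the law of their normalized sum differs from the standard normal law by at most $400N^{1/4}E|Y_1|^3b^{-1/2}$. Applied to $\Upsilon^{-1/2}Y_i$, this bound tends to zero.

A Gaussian vector with covariance $\Upsilon$ is the sum of $\lambda_{\min}^{1/2}(\Upsilon)$ times a standard one and an independent vector. By Anderson's inequality, adding the latter cannot increase the probability of a centered cube. It follows that
$$\max_k|X_k|\ge(1-o_p(1))\gamma,\qquad\gamma=(2\log N)^{1/2}.\tag{5.14}$$

*Step 3: the likelihood.* Take $h=\mp\gamma n^{-1/2}\alpha\beta^\top\sum_jc_{kj}z^j$, which has the form allowed in the lemma. Hilbert's inequality gives $\|h\|_n^2\le\pi\sum_j|h_j|^2\le T/n$. By (5.9), uniformly in $k$ and in the sign,
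$$\ell_n((I+h)\phi_0)=\pm2\gamma X_k-\gamma^2n^{-1}\sum_{t\le n}x_{tk}^2+o_p(1).$$
By (5.13) and (5.14), the maximum is at least $(1-o_p(1))\gamma^2$. ∎

The complex case of Lemma 5.6 proves Theorem 2.4. In the real case, for pure fractional noise, the filters of the lemma are those of (1.3) with
$$d=d_0,\qquad b=\tfrac12-\delta,\qquad\Pi=-\vartheta\Gamma(b)\alpha\beta^\top,\qquad\Gamma_i=0.$$
Under (2.5) they belong to $\mathcal M_{r,k}$ for $r\ge1$ and large $n$. This completes the proof of Theorem 2.3(ii).

It remains to prove Theorem 2.3(iii). If $\phi_0$ is not pure fractional noise, consistency follows from part (i), Theorem 2.1(i) and (5.5). Otherwise, every representation (2.4) of $\phi_0$ has one coefficient equal to $I$ and the others zero. Since $r<m$, this forces $\Psi_{-1}=0$, so the correct pair of least weight has rank zero. Every other correct pair has weight larger by at least $2m-1$. Consistency now follows from part (ii), Theorem 2.1(i) and (5.5).

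For the converse, Theorem 2.2 with $D=dI$ gives $L_n(\mathcal M_{0,0})=O_p(1)$, whereas $L_n(\mathcal M_{1,0})=(2+o_p(1))\log\log\log n$. The penalties of these two candidates differ by $(2m-1)p(n)$. Hence $(1,0)$ is preferred to $(0,0)$ with probability tending to one. ∎

## APPENDIX A: PROOFS OF LEMMAS 5.1–5.4

**Proof of Lemma 5.1.** (a) By translation, center $\mathbb D$ at zero. Normalize $G$ so that $\sum_{j<M}|G^{(j)}(0)|^2=1$. Solutions depend continuously on the exponents and on the initial data. The normalized functions therefore form a compact family, under locally uniform convergence, of nonzero entire functions.

The admissible measures form a weakly compact family and have no atoms. Thus $\int|G|^2d\pi$ is a continuous positive function on a compact set, and it is bounded below. The left side of the inequality is bounded above by compactness.

(b) Write $h=g/a$, and put
$$\nu_k^2=\int_{1-2^{-k}}^{1-2^{-k-1}}|g(z)|^2dz,\qquad k\ge0.$$
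Then $\|h\|_{2^l}^2\asymp\sum_{k<l}\nu_k^2$. Apply (a) in a disc centered at $-k\log2$. For each fixed $A$, we obtain
$$|g(z)|+|1-z||g'(z)|\le C2^{k/2}\nu_k\quad\text{if }A^{-1}\le2^k|1-z|\le A,\tag{A.1}$$
including on both banks of the cut. In particular, $\nu_{k+1}\le C\nu_k$, which gives the first assertion.

For the second, we use a keyhole contour, as in Flajolet and Odlyzko (1990). Let $s_k=2^{-k}/(4K)$ and $2^l\le j<2^{l+1}$. Evaluate $h_j=(2\pi i)^{-1}\oint h(z)z^{-j-1}dz$ along the circle $|z|=1+2s_0$, the two banks of $[1+s_l,1+2s_0]$, and the circle $|z-1|=s_l$. On this contour, $|h|\le K|g|$.

By (A.1), the small circle contributes at most $C2^{-l/2}\nu_l$. The segment $[1+s_k,1+2s_k]$ contributes at most $C2^{-k/2}\nu_k\exp(-c2^{l-k})$. The large circle contributes at most $C\nu_0\exp(-c2^l)$. Hence
$$2^{l/2}|h_j|\le C\sum_{k\le l}2^{(l-k)/2}\exp(-c2^{l-k})\,\nu_k .$$
Young's convolution inequality and the first assertion complete the proof. ∎

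**Proof of Lemma 5.2.** *Step 1: damped sums.* For $l\ge1$, put
$$\rho_l=1-2^{-l},\qquad\mathcal E(z)=\sum_{t\le n}\varepsilon_tz^t,\qquad\tilde\Sigma_l=2^{-l}\sum_{t\le n}\rho_l^{2t}\varepsilon_t\varepsilon_t^\top.$$
Let $\tilde u_t$ be the coefficients of $h(z)\mathcal E(z)$. They equal $u_t(h)$ for $t\le n$. By Parseval's identity, conjugate symmetry and (2.1),
$$Q_l(h):=\sum_{t\ge1}\rho_l^{2t}|\tilde u_t|^2\asymp\int_0^\pi|g\mathcal E|^2(\rho_le^{i\theta})\,d\theta.$$

Split $[0,\pi]$ into $I_k=(\pi2^{-k-1},\pi2^{-k}]$ for $0\le k<l$, and $I_l=[0,\pi2^{-l}]$. On $I_k$ we have $|1-\rho_le^{i\theta}|\asymp2^{-k}$. Moreover, $\theta\mapsto\log(1-\rho_le^{i\theta})$ expands distances there by a factor of at least $c2^k$. Lemma 5.1(a) therefore applies to the image of the uniform measure on $I_k$. Together with (A.1), it gives
$$\int_{I_k}|g(\rho_le^{i\theta})|^2d\theta\asymp\nu_k^2.\tag{A.2}$$

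*Step 2: a bound on each band.* For $\theta\in I_k$, let $Y_k(\theta)$ be the integral, from the left endpoint of $I_k$ to $\theta$, of
$$(\mathcal E\mathcal E^*)(\rho_le^{i\theta'})-2^l\tilde\Sigma_l=\sum_{s\ne t}\rho_l^{s+t}e^{i(s-t)\theta'}\varepsilon_s\varepsilon_t^\top.$$
The parts with $s<t$ and $s>t$ are martingales in the larger index. Burkholder's and Minkowski's inequalities give $E|\sum_sc_s\varepsilon_s|^4\le C(\sum_s|c_s|^2)^2$ for constants $c_s$. The Fourier coefficients of the indicator of a subinterval of $I_k$ have squared sum at most $C2^{-k}$. By the Cauchy–Schwarz inequality,
$$E|Y_k(\theta)|^2\le C2^{-k}\sum_t\rho_l^{2t}\le C2^{l-k}.$$
Consequently, the variables
$$R_k=2^{k-l}\Big\{|Y_k(\pi2^{-k})|+2^k\int_{I_k}|Y_k(\theta)|\,d\theta\Big\},$$
which do not depend on $h$, satisfy $ER_k\le C2^{-(l-k)/2}$.

Write $|g\mathcal E|^2=2^l\operatorname{tr}(g\tilde\Sigma_lg^*)+\operatorname{tr}(g^*g\,\partial Y_k)$. Use (A.2) for the first term. Integrate the second by parts and use (A.1). This gives, for all $h$ simultaneously,
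$$\{c\lambda_{\min}(\tilde\Sigma_l)-CR_k\}\nu_k^2\le2^{-l}\int_{I_k}|g\mathcal E|^2d\theta\le C(|\tilde\Sigma_l|+R_k)\nu_k^2.\tag{A.3}$$

*Step 3: the upper bound.* Summing (A.3) over $k$ and using Lemma 5.1(b), we obtain
$$Q_l(h)\le\Theta_l\,2^l\|h\|_{2^l}^2,\qquad E\Theta_l\le C,\tag{A.4}$$
where $\Theta_l$ does not depend on $h$. Choose $l$ with $n\le2^l<2n$. Then $\rho_l^{2t}\ge1/16$ for $t\le n$, and the upper bound of the lemma follows.

*Step 4: the lower bound.* Fix $\epsilon>0$, and let $l$ be large with $2^l\le n$. Since $\tilde\Sigma_l\succeq2^{-l-4}\sum_{t\le2^l}\varepsilon_t\varepsilon_t^\top$, condition (3.1) bounds $\lambda_{\min}(\tilde\Sigma_l)$ below by a positive constant, except on an event of probability $\epsilon$.

The bound on $ER_k$ then provides an integer $k_\epsilon$ with the following property. Except on a further event of probability $\epsilon$, the factor in braces in (A.3) is bounded below by a positive constant for all $k\le l-k_\epsilon$. Discard the other bands, and use $\sum_{k<l}\nu_k^2\le C^{k_\epsilon}\sum_{k\le l-k_\epsilon}\nu_k^2$. Together with (A.4), this shows that, with probability at least $1-3\epsilon$,
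$$Q_l(h)\ge c_12^l\|h\|_{2^l}^2,\qquad Q_{l+1}(h)\le C_12^l\|h\|_{2^l}^2\quad\text{for all }h.$$
Here $c_1$ and $C_1$ depend on $\epsilon$, but not on $l$ or $n$.

Since $(\rho_l/\rho_{l+1})^{2t}\le\exp(-n2^{-l})$ for $t>n$,
$$\operatorname{tr}V(h)\ge Q_l(h)-\sum_{t>n}\rho_l^{2t}|\tilde u_t|^2\ge Q_l(h)-e^{-n2^{-l}}Q_{l+1}(h).$$
Fix $s\ge1$ with $C_1e^{-s}\le c_1/2$, and choose $l$ with $s\le n2^{-l}<2s$. Then
$$\operatorname{tr}V(h)\ge\tfrac12c_12^l\|h\|_{2^l}^2\ge c_\epsilon n\|h\|_n^2$$
by Lemma 5.1(b). ∎

**Proof of Lemma 5.3.** Put
$$\sigma(\lambda)=\max\big\{\min(|\operatorname{Re}\lambda|,|\operatorname{Re}\lambda+\tfrac12|),\ 1/T\big\}.$$
Call a finite set of lists an *$\eta$-grid* if, for each list $\lambda\in\Lambda_n$, it contains a list $\lambda^\circ$ with $|\lambda_i-\lambda_i^\circ|\le\eta\sigma(\lambda_i^\circ)$ for all $i$.

*Step 1: the size of a grid.* In a general class, spacing $\eta/T$ requires $C(T/\eta)^2$ points per coordinate. In a localized class, it requires $C\eta^{-2}$ points. In a real class, spacing $c\eta\sigma$ requires $C\eta^{-1}\log T$ points per coordinate. In every case there is a grid whose size has logarithm at most $C(H_n+\log(1/\eta))$.

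Now consider a real segment $\lambda(s)$, $0\le s\le1$. There is a finite set $F$ such that each nonconstant coordinate satisfies $\sigma(\lambda_i(s))\ge c\max\{\operatorname{dist}(s,F),1/T\}$. Spacing the values of $s$ in proportion to this bound gives a grid of $C_\eta\log T$ points. A perturbation of size $C/T$ changes $\sigma$ by a bounded factor. Discretizing the perturbation with spacing $c\eta/T$ multiplies the size of the grid by another constant $C_\eta$.

*Step 2: moving the exponents onto the grid.* On $[-T,0]$, the operator $\partial-\kappa^\circ$ has the right inverse
$$\mathcal If(x)=\int_{x_0}^xe^{\kappa^\circ(x-y)}f(y)\,dy,$$
where $x_0=-T$ if $\operatorname{Re}\kappa^\circ\le0$, and $x_0=0$ otherwise. Its norm on $L^2$ and on $L^\infty$ is at most $\min(T,1/|\operatorname{Re}\kappa^\circ|)$.

Suppose that $(\partial-\kappa)P(\partial)f=0$ for a polynomial $P$, and set $f^\circ=f+(\kappa^\circ-\kappa)\mathcal If$. Then $(\partial-\kappa^\circ)f^\circ=(\partial-\kappa)f$, so $(\partial-\kappa^\circ)P(\partial)f^\circ=0$. Thus the exponent $\kappa$ is replaced by $\kappa^\circ$ at a relative cost of at most $|\kappa-\kappa^\circ|\,\|\mathcal I\|$.

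Let $g/a\in\mathcal B_n$. The function $e^{x/2}g(1-e^x)$ has exponents $\lambda_i+1/2$, and its $L^2[-T,0]$ norm is $\|g\|_n\le K$. The function $a(1-e^x)$ has exponents $\lambda_i$ and supremum norm at most $K$. Move the exponents of both functions to a grid list, one at a time, using $L^2$ for the first and $L^\infty$ for the second. Each step has relative cost at most $\eta$.

Hence $(g,a)$ is within $C\eta$ of a bounded subset of a space of dimension at most $M(m^2+1)$ that depends only on the grid list. This subset is covered by $(C/\eta)^C$ balls of radius $\eta$. Finally,
$$\|g/a-\tilde g/\tilde a\|_n\le K\|g-\tilde g\|_n+K^3\sup_{[0,1-1/n]}|a-\tilde a|.$$
Rescaling $\eta$ proves both assertions. ∎

The proof of Lemma 5.4 uses a chaining bound that requires no exponential moments.

**Lemma A.1.** *For $h\in\mathcal B_n$, let $\xi_1(h),\dots,\xi_n(h)$ be real square integrable martingale differences with $\xi_t(0)=0$. Suppose that a random variable $W$ satisfies, for all $h,\tilde h\in\mathcal B_n$,*
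$$\sum_t\Big[\{\xi_t(h)-\xi_t(\tilde h)\}^2+E\big(\{\xi_t(h)-\xi_t(\tilde h)\}^2\mid\mathcal F_{t-1}\big)\Big]\le W^2\|h-\tilde h\|_n^2 .$$
*Then $X^*=\max_k\sup_h|\sum_{t\le k}\xi_t(h)|$ satisfies*
$$P\{X^*>C_0w(H_n^{1/2}+x),\ W\le w\}\le e^{-x^2}\qquad(w,x>0)\tag{A.5}$$
*for a constant $C_0\ge1$, and $EX^{*4}\le CH_n^2\,EW^4$.*

*Proof.* By Lemma 5.3, there are $2^{-i}$-nets of $\mathcal B_n$ with at most $e^{C(H_n+i)}$ points, starting from $\{0\}$ at $i=0$. Join each point of level $i$ to a nearest point of level $i-1$. Apply (5.8) to each link, with $y=C'2^{-i}w(H_n+i+x^2)^{1/2}$. For large $C'$, the probabilities sum to at most $e^{-x^2}$. The thresholds sum to at most $C_0w(H_n^{1/2}+x)$. Continuity in $h$ gives (A.5).

For the moment bound we use the good-$\lambda$ method of Burkholder (1973). Put $\delta=1/\{C_0(H_n^{1/2}+3)\}$. For $y>0$, let $\varsigma$ be the first $k$ with $\sup_h|\sum_{t\le k}\xi_t(h)|>y$.

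On $\{W\le\delta y\}$ every increment is at most $y$ in modulus, so the supremum at time $\varsigma$ is at most $2y$. If also $X^*>3y$, the sums starting after $\varsigma$ must exceed $y$ in modulus. Applying (A.5) to those sums, conditionally on each event $\{\varsigma=k\}$, gives
$$P(X^*>3y)\le e^{-9}P(X^*>y)+P(W>\delta y).$$
Integrating against $4y^3dy$ yields $(3^{-4}-e^{-9})EX^{*4}\le\delta^{-4}EW^4$. The subtraction is legitimate when $EW^4<\infty$, because $X^*\le n^{1/2}W$. ∎

**Proof of Lemma 5.4.** Put $v_t=|\varepsilon_t|^2+E(|\varepsilon_t|^2\mid\mathcal F_{t-1})$ for $t\ge1$, and $v_t=0$ for $t\le0$. Let
$$v_t^*=\sup_{k\ge1}k^{-1}\sum_{j=1}^kv_{t-j}.$$
The discrete Hardy–Littlewood maximal inequality gives $\sum_{t\le n}Ev_t^{*2}\le C\sum_{t\le n}Ev_t^2\le Cn$. By Lemma 5.1(b), for $t\le n$ and $h$ in any fixed $\mathcal R(M,K)$,
$$\sum_{j=1}^{t-1}|h_j|^2v_{t-j}\le Cv_t^*\|h\|_n^2.$$

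For fixed $t$, each coordinate of $u_t(h)=\sum_{s<t}h_{t-s}\varepsilon_s$ is a martingale sum in $s$. Apply Lemma A.1 to these sums over the class $\mathcal H_n'$, with $W^2=Cv_t^*$. The predictable variables
$$U_t=\sup\{|u_t(h)|:h\in\mathcal H_n',\ \|h\|_n\le1\}$$
then satisfy
$$\sum_{t\le n}EU_t^4\le CnH_n^2.\tag{A.6}$$

Next apply Lemma A.1 to the entries of $S(h)$, $h\in\mathcal B_n$, with $W^2=\sum_tv_tU_t^2$. By (A.6) and the Cauchy–Schwarz inequality, $EW^2\le CnH_n$. Now (A.5) proves the first assertion.

Assume (2.3), and use the natural filtration. Apply Lemma A.1 to the entries of the sum in (5.3). For $h,\tilde h\in\mathcal B_n$,
$$|u_t(h)u_t(h)^\top-u_t(\tilde h)u_t(\tilde h)^\top|\le2U_t^2\|h-\tilde h\|_n .$$
We may therefore take $W^2=C\sum_t(1+|\varepsilon_t|^4)U_t^4$. By independence and (A.6), $EW^2\le CnH_n^2$. The supremum in (5.3) is thus $O_p(n^{1/2}H_n^{3/2})=o_p(n)$.

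This proves (5.3) for every class, and in particular for $\mathcal H_n'$. Together with Lemma 5.2, it gives, uniformly over $h\in\mathcal H_n'$,
$$\sum_{t\le n}v_t|u_t(h)|^2=2\operatorname{tr}\Sigma\,\operatorname{tr}V(h)+o_p(n)\|h\|_n^2=O_p(n)\|h\|_n^2.$$
Lemma A.1 therefore applies to $S(h)$ with $W^2=O_p(n)$, and (A.5) yields $\sup_{\mathcal B_n}|S(h)|=O_p((nH_n)^{1/2})$. ∎
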